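# The Memory Required for Root-n Inference after Nonparametric Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much memory is needed for uniformly $\sqrt n$-consistent estimation of a mean with outcomes missing at random, when an IID sample is read sequentially a bounded number of times. We assume sub-Gaussian errors, a covariate density bounded above and below, and a propensity score bounded away from zero.

For a ball in a reproducing kernel Hilbert space whose eigenfunctions are bounded on average, the answer is the number of eigenvalues above order $1/n$, provided that this number is $o(n/\log^4 n)$. For a bounded regression function of Sobolev smoothness $\alpha$ and an inverse propensity score of Hölder smoothness $\beta$ on $[0,1]^d$, with $\alpha+\beta>d/2$, we obtain the minimax rate for every budget above order $\log^2n$ bits. The critical budget is $n^\kappa$, where $\kappa=\{(d/2-\alpha)_++(d/2-\beta)_+\}/(\alpha+\beta)$. If both $\alpha$ and $\beta$ exceed $d/2$, slightly more than $\log^2n$ bits give an efficient estimator and a consistent variance estimator in one pass.

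## 1. Introduction

Nonparametric imputation fills in missing outcomes from a flexible regression fit. Cheng (1994) established $\sqrt n$-consistency of the imputed mean for kernel smoothing. Wang and Kim (2021) studied kernel ridge regression (KRR), with no smoothness condition on the propensity score, and proposed a linearization variance estimator. Hirshberg, Maleki and Zubizarreta (2019) proved efficiency for KRR with a very small penalty, and Han and Ding (2026) treat least-squares sieves. When both nuisance functions are smooth, higher-order estimators are efficient for $\alpha+\beta>d/2$, and this threshold cannot be lowered (Robins et al., 2009; Mukherjee, Newey and Robins, 2017).

These results do not restrict computation. KRR stores every respondent, and its cost is an obstacle in large files (Kosko et al., 2026). For prediction there are good remedies: divide and conquer (Zhang, Duchi and Wainwright, 2013), sketching (Yang, Pilanci and Wainwright, 2017) and online sieves (Zhang and Simon, 2022). For a Sobolev space of order $\alpha$ in $d$ dimensions, about $n^{d/(2\alpha+d)}$ stored numbers give optimal prediction. This is the effective dimension of the kernel at the prediction-optimal penalty. The argument of Wang and Kim is also built on the effective dimension, so one may hope that a summary of this size supports inference after imputation, perhaps after a suitable bias correction.

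We show that it does not. With an unrestricted propensity score, every sequential procedure with a bounded number of passes needs about $n^{d/(2\alpha)}$ bits to be uniformly $\sqrt n$-consistent. This is a case of a result for general kernels (Theorem 1). For Sobolev classes we also find the whole trade-off between memory and accuracy (Theorem 2). With $S$ bits and an unrestricted propensity score, the minimax error is, up to logarithms,
$$n^{-1/2}+(nS)^{-\alpha/(2\alpha+d)} .$$
Smoothness of the propensity score changes the answer substantially. If both nuisance functions have more than $d/2$ derivatives, efficient inference takes polylogarithmic memory (Theorem 3). That is far too little to store either function to the usual accuracy $n^{-1/4}$. All three results use the tail, density and overlap conditions in Section 3.

Memory lower bounds are known for collision probabilities and distribution testing (Crouch et al., 2016; Diakonikolas et al., 2019). Recent work treats high-dimensional means (Wu, Wang and Deng, 2026), including testing under nonignorable missingness (arXiv:2612.42591). We know of no published bound for the semiparametric problem considered here.

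Our lower bound is related to the two-party problem of estimating an inner product (Chakrabarti and Regev, 2012; Hadar et al., 2019). It borrows three ideas:

- the reduction from many blocks of data to one block (Braverman et al., 2016);
- the reduction of Gaussian correlations to second-order terms (Chattopadhyay et al., 2019);
- the separate treatment of directions with large conditional second moment (Girish et al., 2023).

We prove the versions that we need.

Section 2 defines the computational model and two one-pass estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Proposed Method

We observe IID records $O_i=(x_i,\delta_i,\delta_iy_i)$, $i=1,\dots,n$, where $\delta$ indicates response and $Y$ is independent of $\delta$ given $X$. The target is $\theta=E(Y)$. Write $m(x)=E(Y\mid x)$, $\pi(x)=P(\delta=1\mid x)$ and $\omega=1/\pi$, and let
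$$\eta=m(X)+\delta\,\omega(X)\{Y-m(X)\},\qquad \sigma^2=\operatorname{Var}(\eta).$$
An estimator is *efficient* if it equals $n^{-1}\sum_i\eta_i+o_p(n^{-1/2})$ (Robins, Rotnitzky and Zhao, 1994).

A *$p$-pass, $S$-bit procedure* has a state in $\{0,1\}^S$ and reads $O_1,\dots,O_n$ in this order $p$ times. Each new state is a measurable function of the old state and the current record. This function may depend on the pass, on the position $i$, and on a random string independent of the data. The output is a function of the final state and the random string. Running time is not restricted.

For a class $\mathcal P$ of laws, define
$$\mathcal R(\mathcal P;n,S,p)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\{E_P(\hat\theta-\theta)^2\}^{1/2},$$
where the infimum is over such procedures. We assume $S\ge\log_2n$ throughout. The two estimators below use a known constant $L\ge2$, which appears in the assumptions of Section 3.

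### 2.1 A general kernel

Let $K(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$ be a Mercer expansion with respect to a reference probability $P_0$, and put $\phi=(\phi_1,\dots,\phi_D)^{\rm T}$. Split the beginning of the sample into $2k$ batches of size $N$, where $N=\lfloor n/\log^2n\rfloor$ and $k=\lceil2L^3\log n\rceil$. Starting from zero, compute, for $l=1,\dots,k$,
$$\begin{aligned}
\gamma_l&=\gamma_{l-1}+\frac1{LN}\sum_{i\in\text{batch }l}\delta_i\phi(x_i)\{y_i-\phi(x_i)^{\rm T}\gamma_{l-1}\},\\
\gamma'_l&=\gamma'_{l-1}+\frac1{LN}\sum_{i\in\text{batch }k+l}\phi(x_i)\{1-\delta_i\phi(x_i)^{\rm T}\gamma'_{l-1}\}.
\end{aligned}\tag{1}$$
Set $\hat m=\phi^{\rm T}\gamma_k$ and $\hat\omega=\phi^{\rm T}\gamma_k'$. On the remaining records, accumulate the mean $\hat\theta$ and the variance $\hat\sigma^2$ of
$$\hat\eta_i=\hat m(x_i)+\delta_i\hat\omega(x_i)\{y_i-\hat m(x_i)\}.$$
These pseudo-values have the form used by Wang and Kim (2021). Fitting the two functions on separate records follows Newey and Robins (2018). No $D\times D$ matrix is stored.

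### 2.2 A multilevel estimator

Now let $X\in[0,1]^d$, and write
$$s=\alpha+\beta,\qquad \bar s=\max(\alpha,\beta),\qquad \underline s=\min(\alpha,\beta).$$
We start from a coarse imputation model and estimate how much each refinement would change the imputed mean. The refined models are never stored. The telescoping is that of multilevel Monte Carlo (Giles, 2008).

Let $\Pi_j$ be the projection, for the inner product $\langle f,g\rangle_\delta=E\{\delta f(X)g(X)\}$, onto piecewise polynomials of degree at most $\lceil\bar s\rceil$ on the dyadic cubes of side $h_j=2^{-j}$. There are $D_j=2^{jd}$ such cubes. Put $\theta_j=E\{\Pi_jm(X)\}$.

For a cube $Q$, let $B_Q$ be a basis of the piecewise polynomials on its $2^d$ children. We take it orthonormal for the uniform law on $Q$, zero outside $Q$, and obtained by rescaling one fixed basis. Its first block, indexed by $0$, spans the polynomials on $Q$. The remaining block is indexed by $1$. Define
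$$z_Q=(w,y,G)=|Q|^{-1}E\big(B_Q,\ \delta YB_Q,\ \delta B_QB_Q^{\rm T}\big),$$
$$\Psi_0(z)=w_0^{\rm T}G_{00}^{-1}y_0,\qquad \Psi_1(z)=w^{\rm T}G^{-1}y-\Psi_0(z).$$
Averaging over the cubes of level $j$ gives
$$\theta_j=\operatorname{ave}_Q\Psi_0(z_Q),\qquad \theta_{j+1}-\theta_j=\operatorname{ave}_Q\Psi_1(z_Q).\tag{2}$$
Under our assumptions, $z_Q$ lies in a fixed compact set on which $G$ is positive definite. We multiply $\Psi_0$ and $\Psi_1$ by a smooth cutoff equal to one near this set, so that all their derivatives are bounded.

To estimate $\Psi(z_Q)$ from a window of consecutive records, split the window into $q+1$ equal batches. Let $z^0,\dots,z^q$ be the empirical versions of $z_Q$ in these batches. Define $\hat\Psi_Q$ as the average, over cyclic shifts of the batches, of
$$\sum_{k=0}^q\frac1{k!}\nabla^k\Psi(z^0)[z^1-z^0,\dots,z^k-z^0].\tag{3}$$
This is the sample-split Taylor correction used, for example, by Koltchinskii and Li (2023). The integer $q$ depends only on $(\alpha,\beta,d)$ and is chosen in Appendix C.

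Let $M$ be the largest power of $2^d$ with $C_0M\log^2n\le S$, where $C_0$ is the constant in Appendix D. Put
$$h=\max\Big\{(nM)^{-1/(2\bar s+d)},\ (n^2M)^{-1/(2s+2d)},\ n^{-1/(2s)}/\log n\Big\}.\tag{4}$$
Let $J$ be the first level with $h_J\le h$, and let $j_0=\min(J,d^{-1}\log_2M)$. The following computations run simultaneously in one pass.

1. Estimate $\theta_{j_0}$ by averaging $\hat\Psi_{0,Q}$ over all cubes of level $j_0$, with the whole sample as the window.
2. For $j_0\le j<J$, round $V_j^*=nMh_j^s/D_j$ to a power of two and clip it to $[M,D_j]$. Call the result $V_j$. Divide the cubes of level $j$ into $V_j$ equal strata, and divide the sample into $V_j/M$ equal windows. In each window, draw one cube uniformly from each of the next $M$ strata and compute its $\hat\Psi_{1,Q}$. Estimate $\theta_{j+1}-\theta_j$ by the average of all $V_j$ values.

The estimator $\hat\theta$ is the sum of these estimates.

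For the variance, take a dyadic partition with at most $\min(M,\log n)$ cubes, and as many as possible. Keep the number of units $n_Q$, the number of respondents $n_{1Q}$, and the respondent mean $\bar y_Q$ and variance $v_Q$. Set
$$\hat\sigma^2=\sum_Q\frac{n_Q}{n}\Big(\bar y_Q^2+\frac{n_Q}{n_{1Q}}v_Q\Big)-\hat\theta^2,\tag{5}$$
omitting cubes with no respondents.

## 3. Main Theory

We use the following conditions.

**[A1]** The kernel $K$ is bounded, $\mu_1\ge\mu_2\ge\dots>0$, and $\{\phi_j\}_{j=1}^\infty$ is an orthonormal basis of $L^2(P_0)$. For some $B$, we have $\sum_{j\le D}\phi_j(x)^2\le BD$ for all $x$ and $D$. The regression function satisfies $\|m\|_{\mathcal H}\le L$ in the Hilbert space of $K$.

**[A2]** The error $\varepsilon=Y-m(X)$ satisfies $E\{\exp(\varepsilon^2/L^2)\mid X\}\le2$.

**[A3]** The density of $X$ with respect to $P_0$ takes values in $[1/L,L]$, and $\pi\ge1/L$.

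**[A4]** $P_0$ is uniform on $[0,1]^d$. For some $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta>d/2$, the norms $\|m\|_\infty$, $\|m\|_{W_2^\alpha}$ and $\|\omega\|_{C^\beta}$ are at most $L$. For $\beta=0$, the last norm is the supremum norm and no continuity is required.

Let $\mathcal P_K$ be the class of laws satisfying [A1]–[A3], and $\mathcal P_{\alpha,\beta}$ the class satisfying [A2]–[A4].

The eigenfunction condition in [A1] holds when the eigenfunctions are uniformly bounded, as they are for periodic Sobolev kernels and their tensor products. The covariate density is unknown and need not be smooth. When $\beta=0$, the inequality in [A4] is the dimension condition of Wang and Kim (2021). Constants $c,C,D_0$ depend only on the class, and all statements are for sufficiently large $n$.

**Theorem 1.** *Consider the class $\mathcal P_K$.*

*(a) For every $p\ge1$ and every integer $D$ with $D_0\le D\le n$,*
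$$\mathcal R(\mathcal P_K;n,S,p)^2\ge c\min\Big\{\mu_D,\ \frac{D}{n\,p^2S\log^3n}\Big\}.$$

*(b) Suppose $D=D_n$ satisfies $\mu_{D+1}=O(1/n)$ and $D=o(n/\log^4n)$. The estimator of Section 2.1 uses one pass and $O(D\log n)$ bits. Its root mean squared error is $O(n^{-1/2})$ uniformly over $\mathcal P_K$. At each law in $\mathcal P_K$, it is efficient and $\hat\sigma^2\to\sigma^2$ in probability.*

To compare the two parts, let $D(\lambda)$ count the eigenvalues larger than $\lambda$. If $\mathcal R\le An^{-1/2}$, part (a) with $A'=A^2/c$ gives
$$p^2S\ge \frac{c\,D(A'/n)}{A^2\log^3n}.$$
Conversely, part (b) shows that $O\{D(A'/n)\log n\}$ bits suffice whenever $D(A'/n)=o(n/\log^4n)$.

For $\mu_j\asymp j^{-2\alpha/d}$ with $\alpha>d/2$, this count has order $n^{d/(2\alpha)}$. It is the effective dimension at penalty $1/n$. Thus no sketch, gradient method or bias correction with few passes avoids the storage cost of an undersmoothed fit.

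For the second class, define
$$\rho(n,S)=n^{-1/2}+(nS)^{-s/(2\bar s+d)}+(n^2S)^{-s/(2s+2d)}.$$

**Theorem 2.** *For every $p\ge1$,*
$$\mathcal R(\mathcal P_{\alpha,\beta};n,S,p)\ge c\,\rho(n,p^2S)/\log^4n .$$
*If $S\ge C_0\log^2n$, the one-pass estimator of Section 2.2 uses at most $S$ bits, and its root mean squared error is at most $C\rho(n,S)\log^3n$ uniformly over $\mathcal P_{\alpha,\beta}$.*

When $\beta=0$, the last term of $\rho$ is a weighted geometric mean of the middle term and $n^{-\alpha/d}$, so it can be dropped. This gives the rate displayed in the Introduction. At the prediction-sized budget $S=n^{d/(2\alpha+d)}$, the minimax error then exceeds $n^{-1/2}$ by the factor $n^{d^2/\{2(2\alpha+d)^2\}}$, up to logarithms.

**Theorem 3.** *Consider the class $\mathcal P_{\alpha,\beta}$, fix $\epsilon>0$, and let*
$$\kappa=\frac{(d/2-\alpha)_++(d/2-\beta)_+}{\alpha+\beta}.$$

*(a) If $p^2S\le n^{\kappa-\epsilon}$, then $\sqrt n\,\mathcal R(\mathcal P_{\alpha,\beta};n,S,p)\to\infty$.*

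*(b) Suppose that $S\ge n^{\kappa+\epsilon}$, or that $\min(\alpha,\beta)>d/2$ and $S/\log^2n\to\infty$. Then, at each law in the class, the estimator of Section 2.2 is efficient and (5) is consistent for $\sigma^2$.*

Under Theorem 1(b) or Theorem 3(b), the usual normal interval with standard error $\hat\sigma/\sqrt n$ is therefore asymptotically valid when $\sigma>0$. The exponent $\kappa$ tends to one as $\alpha+\beta$ decreases to $d/2$. Near the statistical threshold, nearly linear memory is necessary.

## 4. Discussion

When $m$ has more than $d/2$ derivatives and memory is unlimited, smoothness of the propensity score is not needed for efficiency. With limited memory, it determines the cost. The critical budget falls from $n^{d/(2\alpha)}$ bits at $\beta=0$ to a polylogarithmic number once $\beta>d/2$.

The results have several limits. The lower bounds concern the worst case over a class. They apply to sequential reading of an IID file, and do not cover random access or a file already sorted by the covariates. They show that $n^{o(1)}$ passes leave the exponents unchanged, but we do not claim that the factor $p^2$ is sharp. The estimators use $L$ and either the Mercer expansion or $(\alpha,\beta)$. Adaptation to unknown smoothness remains open, as does the exact rate below the critical budget for a general kernel.

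## Appendix

### A. A lower bound for sequential procedures

Call a random vector $\xi\in\mathbb R^D$ *$(\lambda,N)$-regular* if, for every $e\in\mathbb R^D$ and every orthogonal projection $P$,
$$Ee^{\langle e,\xi\rangle}\le e^{N|e|^2/2},\qquad E\exp\frac{|P\xi|^2}{4N}\le\exp\frac{\lambda\operatorname{rank}P}{4N}.$$
Suppose $\xi$ is centered Gaussian with covariance $\Sigma$ and $\|\Sigma\|\le N$. Since $-\log(1-x)\le2x$ on $[0,1/2]$,
$$E\exp\frac{|P\xi|^2}{4N}\le\exp\frac{2\operatorname{tr}(P\Sigma)}{4N}.\tag{A.1}$$
In particular, such a vector is $(2N,N)$-regular.

**Lemma 1.** *Two players hold independent inputs. Let $\xi$ be a $(\lambda_1,N_1)$-regular function of the first input, and $\zeta$ a $(\lambda_2,N_2)$-regular function of the second. The players send $k$ messages in turn. Each message has $S$ bits and is a function of the sender's input and the earlier messages. If $\Gamma$ is the list of messages, then*
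$$E\langle\xi,E(\zeta\mid\Gamma)\rangle^2\le8k^2S(\lambda_1N_2+\lambda_2N_1).$$

*Proof.* Let $\Gamma_i$ denote the first $i$ messages. Each event $\{\Gamma_i=\tau\}$ is a product set. Hence the inputs are independent given $\Gamma_i$, and a message does not change the conditional law of the receiver's input. Define
$$A_i=E(\xi\xi^{\rm T}\mid\Gamma_i),\qquad B_i=E(\zeta\zeta^{\rm T}\mid\Gamma_i),$$
and the spectral positive parts $A_i^+=(A_i-\lambda_1I)_+$ and $B_i^+=(B_i-\lambda_2I)_+$.

For an event $\mathcal E$ of positive probability, regularity and Jensen's inequality give
$$E(|P\xi|^2\mid\mathcal E)\le\lambda_1\operatorname{rank}P+4N_1\log\frac1{\Pr(\mathcal E)},\qquad |E(\zeta\mid\mathcal E)|^2\le2N_2\log\frac1{\Pr(\mathcal E)}.$$
Take $\mathcal E=\{\Gamma_i=\tau\}$, and let $P$ project onto the range of $A_i^+$ on this event. The entropy of $\Gamma_i$ is at most $kS$. Writing $\bar\zeta=E(\zeta\mid\Gamma)$, we obtain
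$$E\operatorname{tr}A_i^+\le4N_1kS,\qquad E\operatorname{tr}B_i^+\le4N_2kS,\qquad E|\bar\zeta|^2\le4N_2kS.$$
The same inequality for the sure event gives $A_0^+=0$.

Put $H_i=E\operatorname{tr}(A_i^+B_i^+)$ and $\Lambda=4kS(\lambda_1N_2+\lambda_2N_1)$. Suppose the second player sends message $i$, so that $A_i=A_{i-1}$. Using $B_i^+\preceq B_i$, the tower property, and $B_{i-1}\preceq\lambda_2I+B_{i-1}^+$, we get
$$H_i\le E\operatorname{tr}(A_{i-1}^+B_{i-1})\le H_{i-1}+\Lambda .$$
The other case is symmetric, so $H_k\le k\Lambda$. Finally, $\bar\zeta\bar\zeta^{\rm T}\preceq B_k$ gives
$$E\langle\xi,\bar\zeta\rangle^2=E(\bar\zeta^{\rm T}A_k\bar\zeta)\le\lambda_1E|\bar\zeta|^2+E\operatorname{tr}(A_k^+B_k)\le\Lambda+H_k\le2k\Lambda.\qquad\square$$

We next define an auxiliary stream. Let $\psi$ be an $\mathbb R^D$-valued function with
$$|\psi(x)|\le1,\qquad E_0(\psi\psi^{\rm T})=(\nu/D)I,\tag{A.2}$$
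where $0<\nu\le1$ and $E_0$ denotes integration against $P_0$. Draw $u,v\in\mathbb R^D$ so that the pairs $(u_k,v_k)$ are independent standard bivariate normal with correlation $r$. Put $U=u^{\rm T}\psi$ and $V=v^{\rm T}\psi$, and fix $a,b\in(0,1]$.

Given $(u,v)$, the records $(t_i,x_i,w_i)$ are IID. Here $t_i$ is a fair bit, $x_i\sim P_0$ and $\varepsilon_i\sim N(0,1)$ are independent, and
$$w_i=bU(x_i)+\varepsilon_i\ \text{ if }t_i=0,\qquad w_i=aV(x_i)+\varepsilon_i\ \text{ if }t_i=1.$$

**Lemma 2.** *Let the length $n\ge2$ of this stream be a power of two, and let $D\le n$. For a $p$-pass, $S$-bit procedure with output $\chi\in\{0,1\}$, put $\mathcal A(r)=E\chi$. Then, for an absolute constant $C$,*
$$|\mathcal A(1/2)-\mathcal A(-1/2)|\le Cp(\log n)^{3/2}\sqrt{nS/D}\ \min\big\{a,\ b,\ ab\sqrt{n/D}\big\}.$$

*Proof.* Fix the random string. We bound $|\mathcal A'(r)|$ for $|r|\le1/2$. The two types of record play symmetric roles, so it is enough to prove the bounds with $a$ and with $ab\sqrt{n/D}$.

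*Step 1: two formulas for the derivative.* For a set $I$ of positions, let
$$\xi_I=\sum_{i\in I,\,t_i=0}\varepsilon_i\psi(x_i),\qquad \zeta_I=\sum_{i\in I,\,t_i=1}\varepsilon_i\psi(x_i).$$
Write $[n]=\{1,\dots,n\}$. The function $F(u,v)=E(\chi\mid u,v)$ has bounded derivatives, and Gaussian interpolation gives $\mathcal A'(r)=\sum_kE\,\partial_{u_k}\partial_{v_k}F$.

The log-likelihood is a function of $u$ plus a function of $v$, with gradients $b\xi_{[n]}$ and $a\zeta_{[n]}$. This gives the first equality in
$$\mathcal A'(r)=ab\,E\{\chi\langle\xi_{[n]},\zeta_{[n]}\rangle\}=a\,E\{\chi\langle g,\zeta_{[n]}\rangle\},\qquad g=\frac{u-rv}{1-r^2}.\tag{A.3}$$
The second follows by integrating by parts in $u$, given $v$.

*Step 2: truncation.* We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $D\times D$ matrices have norm at most $R$, and the mean of their sum $Z$ has norm at most $\mu$, then
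$$\Pr(\|Z\|\ge t)\le De^{-\mu/R}(e\mu/t)^{t/R},\qquad t\ge\mu.\tag{A.4}$$
For an interval $I$ of length $T$, put
$$\Sigma_I=\sum_{i\in I}\psi(x_i)\psi(x_i)^{\rm T},\qquad N_T=8T/D+10\log n,\qquad \mathcal E_I=\{\|\Sigma_I\|\le N_T\}.$$
By (A.4), $\Pr(\mathcal E_I^c)\le n^{-9}$. Each sum in Steps 4 and 5 has at most $n$ terms, each with second moment $O(n^2)$. By Cauchy–Schwarz, inserting the indicators of the relevant events $\mathcal E_I$ changes such a sum by $O(n^{-2})$ in $L^1$. This error is absorbed in the bounds below, so we insert the indicators.

Given the types and covariates, $\xi_I$ and $\zeta_I$ are centered Gaussian with covariance at most $\Sigma_I$. Since $e^x\le1+2x$ on $[0,1]$, (A.2) gives
$$E\exp\frac{2\operatorname{tr}(P\Sigma_I)}{4N_T}\le\Big(1+\frac{\operatorname{rank}P}{DN_T}\Big)^T .$$
Together with (A.1), this shows that $\xi_I1_{\mathcal E_I}$ and $\zeta_I1_{\mathcal E_I}$ are $(4T/D,N_T)$-regular, conditionally on $(u,v)$.

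*Step 3: orthogonality.* For $T$ a power of two, let $\mathcal I_T$ be the partition of $[n]$ into intervals of length $T$. Let $\Gamma$ list the states at all endpoints of these intervals in all passes. Let $\Gamma_I$ list the $2p$ states that enter or leave $I$. The output $\chi$ is a function of $\Gamma$.

The event $\{\Gamma=\tau\}$ is an intersection of constraints, one on the records of each interval $I$, and the constraint on $I$ depends only on $\tau_I$. Thus, given $(u,v,\Gamma)$, the intervals are independent, and the law of the records in $I$ depends only on $(u,v,\Gamma_I)$.

Suppose that $Z$ and $Z'$ depend on $(u,v)$ and on disjoint collections of intervals, and are centered given $(u,v)$. Then
$$E\{E(Z\mid u,v,\Gamma)\,E(Z'\mid u,v,\Gamma)\}=E(ZZ')=0.\tag{A.5}$$
Also, $\Gamma_I$ is a list of $2p$ messages between a player holding the records in $I$ and a player holding all the others.

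*Step 4: pairs within an interval.* Let $W_T=\sum_{I\in\mathcal I_T}\langle\xi_I,\zeta_I\rangle$. Each record has only one type, so $W_1=0$. Moreover,
$$W_{2T}-W_T=\sum\langle\xi_I,\zeta_{I'}\rangle+\sum\langle\xi_{I'},\zeta_I\rangle,$$
where $(I,I')$ runs over the left and right halves of the intervals in $\mathcal I_{2T}$.

Consider the first sum, with truncated vectors, and condition on $(u,v)$. By Step 3, Jensen's inequality and Lemma 1,
$$E\{E(\langle\xi_I,\zeta_{I'}\rangle\mid\Gamma)\}^2\le E\langle\xi_I,E(\zeta_{I'}\mid\Gamma_{I'})\rangle^2\le Cp^2S\,(T/D)N_T.$$
There are $n/(2T)$ terms, and their conditional expectations are orthogonal by (A.5). The second sum is handled in the same way. Adding over the dyadic lengths below $T$ gives
$$|E(\chi W_T)|\le Cp\log n\,\sqrt{nSN_T/D}.\tag{A.6}$$
Take $T=n$ and use the first formula in (A.3). Since $N_n\le C(n/D)\log n$, this proves the bound with $ab\sqrt{n/D}$.

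*Step 5: distant pairs.* The bound with $a$ follows from Step 4 if $b^2n\le D$. Otherwise, choose a power of two $T$ with $D/(2b^2)<T\le D/b^2$. Then $b^2N_T\le C\log n$. The second formula in (A.3) becomes
$$\mathcal A'(r)=ab\,E(\chi W_T)+a\,E\Big\{\chi\sum_{I\in\mathcal I_T}\langle g-b\xi_I,\zeta_I\rangle\Big\}.\tag{A.7}$$
The first term has the required size by (A.6).

For the second term, let $\mathcal G_I$ consist of $v$, the types and covariates in $I$, and the responses $w_i$ of type $0$ in $I$. Given $\mathcal G_I$, the vector $u$ is Gaussian with precision matrix
$$\Omega_I=(1-r^2)^{-1}I_D+b^2\sum_{i\in I,\,t_i=0}\psi(x_i)\psi(x_i)^{\rm T}.$$
The gradient of its negative log-density is exactly $g-b\xi_I$. Hence $g-b\xi_I$ is conditionally $N(0,\Omega_I)$. On $\mathcal E_I$ we have $\|\Omega_I\|\le C\log n$, and $\zeta_I$ is conditionally centered Gaussian with covariance of norm at most $N_T$.

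Given $\mathcal G_I$, the responses of type $1$ in $I$ are independent of the pair consisting of $u$ and the records outside $I$. Apply Lemma 1 conditionally to these two inputs. For $Z_I=\langle g-b\xi_I,\zeta_I\rangle1_{\mathcal E_I}$, we obtain
$$E\{E(Z_I\mid u,v,\Gamma_I)\}^2\le E\big[1_{\mathcal E_I}\langle g-b\xi_I,E(\zeta_I\mid\mathcal G_I,\Gamma_I)\rangle^2\big]\le Cp^2SN_T\log n.$$
The $Z_I$ are centered given $(u,v)$. By (A.5) and $T\ge D/2$,
$$\Big|E\Big(\chi\sum_IZ_I\Big)\Big|^2\le C\frac nT\,p^2SN_T\log n\le Cp^2\frac{nS}D\log^2n .$$
This bounds the second term of (A.7). $\square$

We now return to missing data. Let $\Phi$ be the standard normal distribution function, and define a law $P_{u,v}$ by
$$\frac{dP_X}{dP_0}=\frac{1+\Phi(bU)}{1+E_0\Phi(bU)},\qquad \omega=1+\Phi(bU),\qquad Y\mid X\sim N(aV(X),1).$$
It satisfies [A2] and [A3].

**Lemma 3.** *Assume (A.2), $|E_0\psi|\le b/\sqrt D$ and $D_0(\nu)\le D\le n$. Suppose that $P_{u,v}\in\mathcal P$ with probability at least $0.95$ for each of $r=\pm1/2$. There is an absolute constant $c_0\in(0,1)$ such that*
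$$p^2(nS/D)(\log n)^3\min\{a^2,\ b^2,\ a^2b^2n/D\}\le c_0\tag{A.8}$$
*implies $\mathcal R(\mathcal P;n,S,p)\ge\nu ab/64$.*

*Proof.* The mean is $\theta=aH/\{1+E_0\Phi(bU)\}$, where $H=E_0[V\{1+\Phi(bU)\}]$. Gaussian integration by parts gives
$$EH=rb\,E_0\frac{|\psi|^2}{\sqrt{2\pi(1+b^2|\psi|^2)}},$$
with $\pi$ here the numerical constant. Thus $\pm EH\ge\nu b/8$ when $r=\pm1/2$.

By (A.2), $|E_0(\psi f)|^2\le E_0(f^2)/D$ for every $f$. Using also $|\Phi(bU)-1/2|\le b|U|$, we get
$$|\nabla_uH|^2+|\nabla_vH|^2\le Cb^2(1+E_0U^2+E_0V^2)/D.$$
The Gaussian Poincaré inequality now gives $\operatorname{Var}(H)\le Cb^2/D$. For $D_0$ large enough, it follows that $\pm\theta\ge\nu ab/32$ with probability at least $0.95$.

Convert the auxiliary stream into missing data as follows. A record of type $1$ becomes a respondent $(x_i,1,w_i)$. A record of type $0$ becomes a nonrespondent $(x_i,0,0)$ if $w_i>0$, and is discarded otherwise. The retained records are IID with the observed-data law of $P_{u,v}$.

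Take the length of the auxiliary stream to be a power of two in $[4n,8n)$. At least $n$ records are retained, except with probability at most $e^{-n/2}$. With a counter, any $p$-pass, $S$-bit estimator can be run on the first $n$ retained records using at most $3S$ bits.

If its maximal root mean squared error were less than $\nu ab/64$, its error would be less than $\nu ab/32$ with probability at least $3/4$ at every law in $\mathcal P$. The test $\chi=1\{\hat\theta>0\}$ would then have $\mathcal A(1/2)-\mathcal A(-1/2)\ge0.3-o(1)$. For small $c_0$, this contradicts Lemma 2. $\square$

### B. Proof of Theorem 1

*Part (a).* Take $\psi=\phi/\sqrt{BD}$, so that $\nu=1/B$ and $|E_0\psi|\le D^{-1/2}$. Set
$$b=1,\qquad a^2=\min\Big\{\frac{\mu_D}2,\ \frac{c_0D}{np^2S\log^3n}\Big\}.$$
Then (A.8) holds. Also, $\|aV\|_{\mathcal H}^2\le a^2|v|^2/(BD\mu_D)\le1$ whenever $|v|^2\le2D$. This event has probability at least $0.95$ for large $D_0$. Lemma 3 gives the result.

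*Part (b).* Let $\Pi$ be the projection onto the span of $\phi$ for $\langle\cdot,\cdot\rangle_\delta$. The matrix $G=E(\delta\phi\phi^{\rm T})$ has eigenvalues in $[L^{-2},L]$. The residual $R=m-\Pi m$ satisfies $\|R\|_\delta^2\le C\mu_{D+1}=O(1/n)$.

Let $e_l$ and $e_l'$ be the differences between the iterates in (1) and the coefficient vectors of $\Pi m$ and $\Pi\omega$. Then
$$e_l=(I-G/L)e_{l-1}+\Delta_l/L,$$
where $\Delta_l$ is the conditionally centered batch mean of $\delta\phi(\varepsilon+R-\phi^{\rm T}e_{l-1})$.

Put $\Sigma_l=E(e_le_l^{\rm T})$. Batch $l$ is independent of $e_{l-1}$. For a unit vector $z$, [A1] therefore gives
$$E(z^{\rm T}\Delta_l)^2\le\frac3NE\big\{\delta(z^{\rm T}\phi)^2(\varepsilon^2+R^2+\phi^{\rm T}\Sigma_{l-1}\phi)\big\}\le\frac CN(1+D\|\Sigma_{l-1}\|).$$
Since $\|I-G/L\|\le1-L^{-3}$ and $D/N\to0$, we have $\|\Sigma_l\|\le(1-L^{-3})\|\Sigma_{l-1}\|+C/N$.

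In the second recursion, the noise has expected squared length at most $C(D/N)(1+E|e'_{l-1}|^2)$. Both initial errors are bounded. By the choice of $k$,
$$\|\Sigma_k\|\le C/N,\qquad E|e_k'|^2\le CD/N.\tag{B.1}$$

By orthogonality, the conditional bias of $\hat\eta$ is
$$\langle\hat m-m,\omega-\hat\omega\rangle_\delta=-e_k^{\rm T}Ge_k'-\langle R,\omega-\Pi\omega\rangle_\delta .$$
The vectors $e_k$ and $e_k'$ are independent. By (B.1), the first term has second moment at most $CD/N^2=o(1/n)$. The second term is $O(n^{-1/2}\|\omega-\Pi\omega\|_\delta)$.

Next,
$$\hat\eta-\eta=(1-\delta\omega)(\hat m-m)+\delta(\hat\omega-\omega)(\varepsilon+R-\phi^{\rm T}e_k).$$
We have $E\{\phi(x)^{\rm T}e_k\}^2\le CD/N$ for every $x$, and $E\|\hat\omega-\omega\|_\infty^2\le CD$. With (B.1) and independence, these bounds give
$$E(\hat\eta-\eta)^2\le C\big(\|\omega-\Pi\omega\|_\delta^2+D/N\big).\tag{B.2}$$

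The final average uses $n-o(n)$ records that are independent of the fits. The bias bounds and (B.2) give the uniform risk bound. At a fixed law, $\|\omega-\Pi\omega\|_\delta\to0$, because $D\to\infty$ and the eigenfunctions are complete. Efficiency follows. Consistency of $\hat\sigma^2$ follows from (B.2) and the law of large numbers. The memory bound is verified in Appendix D. $\square$

### C. Proofs of Theorems 2 and 3

We begin with the error from one window.

**Lemma 4.** *Assume [A2]–[A4], and let $\Psi$ be $\Psi_0$ or $\Psi_1$. Fix a set $\mathcal Q$ of distinct cubes of the same level, and a window with batches of size $T$. Suppose $N=T|Q|\ge1$. Write*
$$\hat\Psi_Q=\Psi(z_Q)+\nabla\Psi(z_Q)(\bar z_Q-z_Q)+R_Q,$$
*where $\bar z_Q$ is the average of $z^0,\dots,z^q$. Then*
$$|ER_Q|\le CN^{-(q+1)/2},\qquad \operatorname{Var}\sum_{\mathcal Q}R_Q\le\frac{C|\mathcal Q|}{N^2},$$
$$\operatorname{Var}\sum_{\mathcal Q}\hat\Psi_Q\le C\sum_{\mathcal Q}\Big\{\frac{|\nabla\Psi(z_Q)|^2}{N}+\frac1{N^2}\Big\}.$$

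*Proof.* Let $\Delta=\max_k|z^k-z_Q|$. Rosenthal's inequality gives $E\Delta^t\le C_tN^{-t/2}$ for each fixed $t\ge2$. Given $z^0$, the expectation of (3) is the Taylor polynomial of $\Psi$ of degree $q$ at $z^0$, evaluated at $z_Q$. This proves the bias bound.

As a function of $(z^0,\dots,z^q)$, the remainder $R_Q$ has zero gradient at $(z_Q,\dots,z_Q)$. Its gradient is therefore at most $C\Delta(1+\Delta)^q$. Deleting the contribution of record $i$ affects only the cube containing $x_i$, and changes its remainder by at most
$$C(1+|y_i|)^{q+2}N^{-1}(\Delta'+N^{-1})(1+\Delta')^q .$$
Here $\Delta'$ is computed without record $i$. For each fixed cube, it is independent of that record and obeys the same moment bounds as $\Delta$.

The mean squared change in $\sum R_Q$ is thus at most $C|\mathcal Q||Q|N^{-3}$. The Efron–Stein inequality, summed over the $(q+1)T$ records, proves the second bound.

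The linear part is an IID average of functions supported on disjoint cubes. Its variance is at most $C\sum_{\mathcal Q}|\nabla\Psi(z_Q)|^2/N$, which proves the third bound. $\square$

**Upper bound in Theorem 2.** Piecewise polynomials of the stated degree approximate $m\in W_2^\alpha$ in $L^2$ with error $O(h_j^\alpha)$ (Dupont and Scott, 1980). They approximate $\omega$ uniformly with error $O(h_j^\beta)$. By [A3],
$$|\theta-\theta_J|=|\langle m-\Pi_Jm,\omega-\Pi_J\omega\rangle_\delta|\le Ch^s.\tag{C.1}$$

The Schur complement formula gives $\Psi_1=\tilde w^{\rm T}\tilde G^{-1}\tilde y$, where
$$\tilde w=w_1-G_{10}G_{00}^{-1}w_0,\qquad \tilde y=y_1-G_{10}G_{00}^{-1}y_0,\qquad \tilde G=G_{11}-G_{10}G_{00}^{-1}G_{01}.$$
At $z_Q$, these vectors are
$$\tilde w=|Q|^{-1}\langle B_{Q,1},\omega-\Pi_j\omega\rangle_\delta,\qquad \tilde y=|Q|^{-1}\langle B_{Q,1},m-\Pi_jm\rangle_\delta .$$
Thus $|\tilde w|\le Ch_j^\beta$ and $\operatorname{ave}_Q|\tilde y|^2\le Ch_j^{2\alpha}$. By the product rule,
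$$\operatorname{ave}_Q\Psi_1(z_Q)^2\le Ch_j^{2s},\qquad \operatorname{ave}_Q|\nabla\Psi_1(z_Q)|^2\le Ch_j^{2\underline s}.\tag{C.2}$$

At refinement level $j$, the quantity $N$ in Lemma 4 has order $nM/(V_jD_j)$. We check that it is polynomially large.

- If $V_j=M$, then $N\gtrsim n/D_J$. The same holds at the base level. This is at least a positive power of $n$, by (4) and $s>d/2$.
- Otherwise $V_j\le\min(2V_j^*,D_j)$, so $N\gtrsim\max(h_j^{-s},nh_j^{2d})\ge n^{s/(s+2d)}$.

Hence $N\ge n^{\epsilon_0}$ at every level, for some $\epsilon_0=\epsilon_0(\alpha,\beta,d)>0$. Choose $q\ge2/\epsilon_0$. Every bias in Lemma 4 is then $O(1/n)$.

By (2), the stratified average of the true values $\Psi_1(z_Q)$ is unbiased for $\theta_{j+1}-\theta_j$. By (C.2), its variance is at most $Ch_j^{2s}/V_j$, and it is zero if $V_j=D_j$. Different windows at one level are independent. By Lemma 4 and (C.2), the mean squared error at level $j$ is at most
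$$C\Big\{\frac1{n^2}+1_{\{V_j<D_j\}}\frac{h_j^{2s}}{V_j}+\frac{h_j^{2\underline s}D_j}{nM}+\frac{V_jD_j^2}{n^2M^2}\Big\}\le C\Big\{\frac{h_j^{2\underline s-d}}{nM}+\frac{h_j^{-2d}}{n^2M}\Big\}.\tag{C.3}$$
The last step uses $s\ge2\underline s$, $D_j\ge M$, $V_j\le\max(2V_j^*,M)$, and $V_j\ge V_j^*/2$ when $V_j<D_j$.

We add the square roots of (C.3), which requires no independence between levels. By (4), the total $L^2$ error from the refinement levels is at most
$$Ch^s+\frac C{\sqrt{nM}}\times\begin{cases}0,&\underline s<d/2,\\ \log n,&\underline s=d/2,\\ 1,&\underline s>d/2.\end{cases}\tag{C.4}$$

At the base level, differentiating $\Psi_0$ shows that the linear term in Lemma 4 is the centered average of
$$\eta^{(j_0)}=\Pi_{j_0}m(X)+\delta\,\Pi_{j_0}\omega(X)\{Y-\Pi_{j_0}m(X)\}\tag{C.5}$$
over all but at most $q$ records. Both projections are uniformly bounded, so this term has variance $O(1/n)$. By Lemma 4, the averaged remainder has mean square $O(D_{j_0}/n^2)=o(1/n)$.

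Combining these bounds with (C.1) and (C.4), the root mean squared error is at most $C\rho(n,M)\log n$. Finally, $M\asymp S/\log^2n$, and both exponents of $S$ in $\rho$ have absolute value at most one. Thus $\rho(n,M)\le C\rho(n,S)\log^2n$.

**Lower bound in Theorem 2.** Comparing the constant functions $m=\pm n^{-1/2}$ under Gaussian errors gives $\mathcal R\ge cn^{-1/2}$. Put $S'=p^2S\log^2n$ and
$$h_*=\max\{(nS')^{-1/(2\bar s+d)},\ (n^2S')^{-1/(2s+2d)}\}.$$
Since $\rho(n,S')\ge\rho(n,p^2S)/\log^2n$, it is enough to show $\mathcal R\ge ch_*^s/\log^2n$. We may assume $h_*\ge n^{-1/(2s)}$, as otherwise the parametric bound suffices.

Let $\ell=\lceil1/h_*\rceil$ and $D=\ell^d$. Then $D\to\infty$, and $D\le n$ because $s>d/2$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Set
$$\psi_k(x)=\varphi(\ell x-k),\quad k\in\{0,\dots,\ell-1\}^d,\qquad a=\frac{\ell^{-\alpha}}{\log n},\qquad b=\frac{\ell^{-\beta}}{\log n}.$$
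Condition (A.2) holds with $\nu=\int\varphi^2$, and $E_0\psi=0$.

With probability tending to one, every $|u_k|$ and $|v_k|$ is at most $3\sqrt{\log n}$. On this event, scaling and interpolation between integer orders give
$$\|aV\|_\infty+\|aV\|_{W_2^\alpha}+\|bU\|_{C^\beta}\le C/\sqrt{\log n}.$$
Consequently $\|\omega\|_{C^\beta}=3/2+o(1)$, and $P_{u,v}\in\mathcal P_{\alpha,\beta}$.

The left side of (A.8) is at most
$$p^2S\log n\ \min\{n\ell^{-2\bar s-d},\ n^2\ell^{-2s-2d}\}\le1/\log n .$$
Lemma 3 gives $\mathcal R\ge c\,ab\ge ch_*^s/\log^2n$. $\square$

**Proof of Theorem 3.** At $S=n^t$, the last two terms of $\rho$ equal $n^{-1/2}$ when $t=(d-2\underline s)/(2s)$ and when $t=(d-s)/s$, respectively. The maximum of these two values and zero is $\kappa$. Part (a) follows from Theorem 2.

Under either hypothesis of part (b), $M\to\infty$ and $j_0\to\infty$. The maximum in (4) is eventually its third term, so $h^s=o(n^{-1/2})$. If $\underline s=d/2$, then $M$ grows polynomially. Hence (C.1) and (C.4) are $o(n^{-1/2})$ in all cases.

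The projections in (C.5) are uniformly bounded and converge in $L^2$ to $m$ and $\omega$. This includes $\beta=0$, since dyadic step functions are dense in $L^2$. Therefore $\eta^{(j_0)}\to\eta$ in $L^2$, and the estimator is efficient.

In (5) there are at most $\log n$ cubes, each with probability at least $c/\log n$. The empirical cube probabilities have relative errors tending uniformly to zero in probability. The within-cube means of $\delta$, $\delta Y$ and $\delta Y^2$ are also uniformly consistent.

As the partition is refined, the population versions of these means converge almost everywhere to $\pi$, $\pi m$ and $\pi E(Y^2\mid X)$, by martingale convergence. They are bounded, and the first is at least $1/L$. Thus (5) converges in probability to
$$E\{m(X)^2+\operatorname{Var}(Y\mid X)/\pi(X)\}-\theta^2=\sigma^2.\qquad\square$$

### D. Computational Details

The estimators were described with real numbers. To implement them, truncate observed outcomes at $\pm n$ and round every stored number to a multiple of $n^{-A}$, for a large constant $A$. Clip the final estimate to a fixed interval containing all possible values of $\theta$ in its interior, and return zero in case of overflow. By [A2], truncation has an effect with probability smaller than any power of $1/n$.

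In Section 2.1, (A.4) and $N/D\ge\log^2n$ show that every batch average $\hat G$ of $\delta\phi\phi^{\rm T}$ has norm at most $2L$, again outside an event of superpolynomially small probability. Then $\|I-\hat G/L\|\le1$. The iterates are polynomially bounded, and rounding errors accumulate additively. The procedure stores $O(D)$ numbers, and hence $O(D\log n)$ bits.

In Section 2.2, all stored numbers and the Lipschitz constant of (3) are bounded by fixed powers of $n$. Each of the $O(\log n)$ levels holds at most $M$ cube labels, $O(M)$ moments and one running total. The memory is therefore at most $C_0M\log^2n$ bits, for a constant $C_0$.

For large $A$, rounding changes each point estimate and variance estimate by $O(1/n)$ outside the exceptional events. All the stated conclusions are preserved.
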